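\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{A Low-Degree Barrier for Robust Principal Component Analysis with Dense Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An $n\times n$ matrix is observed with independent errors of arbitrary magnitude. Each error is zero with probability $\delta$ and is otherwise equally likely to be positive or negative. Let $r$ bound the rank times the coherence. Up to logarithms, Principal Component Pursuit is known to recover the matrix when $r\le\delta\sqrt n$, and exhaustive search recovers almost all entries when $r\le\delta^2n$. We prove that for $n^{-1/2}\le\delta\le n^{-1/4}$ and $r\ge n^{\varepsilon}\delta\sqrt n$, there is a distribution of instances on which every estimator of coordinate degree $n^{c(\varepsilon)}$ has vanishing correlation with the sign of each entry. For $n^{-1/4}<\delta\le n^{-\varepsilon}$ the same holds when $r\ge n^{\varepsilon}\delta^2n^{3/4}$. The instances can be given continuous median-zero errors. The lower bounds concern low-degree estimators and do not cover constant $\delta$.
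\end{abstract}

\section{Introduction}

Factor models describe a large panel as a low-rank matrix plus idiosyncratic errors. In financial, imaging and genomic data, the errors can have fat tails and can affect nearly every entry. The difficulty of estimation then depends on the rank and on the fraction of entries that remain accurate. This paper asks how far an efficient procedure can trade one against the other.

Consider the $n\times n$ model
\begin{equation}\label{model}
Y=L_0+Z_0 ,
\end{equation}
in which the entries of $Z_0$ are independent and satisfy
\begin{equation}\label{signs}
P(Z_{0,it}=0)=\delta,\qquad P(Z_{0,it}>0)=P(Z_{0,it}<0)=\frac{1-\delta}{2}.
\end{equation}
Their magnitudes are unrestricted, and their laws may differ. This is the dense error model of Ganesh et al.\ (2010). Bai and Feng (2019) showed that it also underlies continuous median-zero errors: their Bernoulli device removes the central $\delta$-fraction of each error distribution and leaves exactly \eqref{signs}. Their consistency argument needs $\delta\to0$, and they observe in their Remark~3 that the admissible rank falls as a result.

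Let $r$ bound the rank of $L_0$ times its coherence. Principal Component Pursuit (PCP),
\begin{equation}\label{pcp}
\hat L=\arg\min_L\ \|L\|_*+\lambda\|Y-L\|_1 ,
\end{equation}
was introduced by Cand\`es et al.\ (2011) and Chandrasekaran et al.\ (2011). By Chen et al.\ (2013), it returns $L_0$ when $r\le c\delta\sqrt n/\log^3n$. The data support a quadratically larger rank, since exhaustive search finds almost all entries when $r=o(\delta^2n/\log n)$. One might therefore hope that an efficient method can go well beyond PCP if it is asked only for most entries, or only for their signs.

We show that low-degree methods cannot, when $n^{-1/2}\le\delta\le n^{-1/4}$. A statistic has \emph{coordinate degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries of $Y$. This allows arbitrary transformations of the entries, such as signs, truncations or digits, followed by any polynomial of degree $D$. Theorem~\ref{main} assumes
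\begin{equation}\label{regime}
n^{-1/2}\le\delta\le n^{-\varepsilon},\qquad r\ge n^{\varepsilon}r_*,\qquad r_*\equiv\delta\sqrt n\ \lor\ \delta^2n^{3/4}.
\end{equation}
It constructs a distribution of instances on which every statistic of coordinate degree $n^{c(\varepsilon)}$ has correlation at most $n^{-\varepsilon/20}$ with $\sign(L_{0,it})$. For $\delta\le n^{-1/4}$ we have $r_*=\delta\sqrt n$. In that range PCP recovers every entry just below the threshold, while low-degree estimators do asymptotically no better than guessing just above it.

The construction has two parts. First, we build a matrix of rank about $r$ whose signs form about $r^2$ small rank-one blocks. The blocks cover the whole matrix, yet each is too small to be seen through the noise. Their locations are generated on a random tree, so that two rows share few blocks. This requires entries of very different sizes, and the sizes would reveal the blocks. Second, we hide the sizes by multiplying by a positive low-rank mask and placing decoy values in the error distribution.

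The closest earlier lower bound is due to Chen (2015). At constant $\delta$, he deduced from the planted clique conjecture that exact recovery is hard beyond $r\approx\sqrt n$ in our normalization. The clique occupies a vanishing fraction of the matrix, so his argument leaves open the recovery of almost all entries. That distinction is important in matrix completion, where partial recovery needs no incoherence (Kelner et al., 2023). For matrices with bounded entries, d'Orsi et al.\ (2021) give efficient estimators under a small fraction of accurate observations, with error depending on the entry bound. Diakonikolas et al.\ (2025) and Compton and Schramm (2026) study computational limits with few accurate observations in regression, where the design is observed. Here both factors are unknown.

Several of our tools are borrowed. Coordinate degree is studied by Hopkins (2018) and Kunisky (2024). The cumulant bound for estimation is due to Schramm and Wein (2022), and we use it in a dual form in the spirit of Sohn and Wein (2025). Building a low-rank matrix from one dominant term per entry is the idea behind Barvinok rank (Develin et al., 2005). Quadratic weights that select such terms appear in Strassen's (1987) degenerations. The square root in the threshold is suggested by Forster's (2002) spectral bound on sign rank. The tree of offsets and its combination with the mask are, to our knowledge, new.

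The result has three limits. A low-degree bound is standard evidence of computational hardness, but it is not a proof against all polynomial-time algorithms. For $\delta>n^{-1/4}$ our bound does not match the guarantee for PCP. Finally, the hard errors are heterogeneous and $\delta$ tends to zero polynomially, so constant $\delta$ and the equicontinuous densities of Bai and Feng are not covered.

Section~\ref{sec2} constructs the low-rank matrix and Section~\ref{sec3} the errors. Section~\ref{sec4} reduces the lower bound to a sum of cumulants, which Section~\ref{sec5} bounds. Section~\ref{sec6} states and proves the main results, and Section~\ref{sec7} concludes. Two proofs are deferred to the Appendix.

\subsection*{Notation}
The norms $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the nuclear norm and the entrywise $\ell_1$ and maximum norms. We write $\circ$ for the entrywise product, $\lor$ for the maximum, and $\pt y$ for the unit mass at $y$. Rows and columns are the vertices of a bipartite graph, and an entry $e=(i,t)$ is an edge. The positive constants $c$ and $C$ may change between uses.

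\section{A Tree Device}\label{sec2}

We work with the following class of instances.

\begin{assumption}\label{a1}
The entries of $Z_0$ are independent and satisfy \eqref{signs}.
\end{assumption}

\begin{assumption}\label{a2}
In a compact singular value decomposition $L_0=U\Sigma V'$, every row of $U$ and of $V$ has squared Euclidean norm at most $r/n$.
\end{assumption}

Assumption~\ref{a2} implies $\operatorname{rank}(L_0)\le r$ and $\|UV'\|_\infty\le r/n$.

Fix $\varepsilon\in(0,1/2]$, parameters satisfying \eqref{regime}, and an integer $D\ge1$. Put
\begin{gather*}
\gamma=\varepsilon/10,\qquad h=\lceil4/\gamma\rceil,\qquad \rho=100D\lceil\log n\rceil,\\
b=(2\rho)^h,\qquad d=b^h,\qquad \beta=4b^2,\qquad \Lambda=n^{5D}.
\end{gather*}
Let $m$ be the least integer with $d^m\ge n^{4\gamma}r_*$, and put
\[
r_0=d^m,\qquad K=m\beta^h,\qquad \eta=16\rho(K+1)\delta .
\]
Since $1\le r_*\le n^{3/4-\varepsilon}$, we have $1\le m\le\lceil\log n\rceil$. Hence $16\rho(K+1)\le(D\log n)^{C(\varepsilon)}$. From now on $D\le n^{c(\varepsilon)}$ and $n$ is large in terms of $\varepsilon$, where $c(\varepsilon)$ is chosen so that
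\begin{equation}\label{small}
d\le16\rho(K+1)\le n^{\gamma}.
\end{equation}
Then $r_0\le n^{5\gamma}r_*\le n$ and $\delta\le\eta\le n^\gamma\delta$. It follows that
\begin{equation}\label{three}
n^{-1}\le\eta^2\le n^{-2\gamma},\qquad \frac{n\eta^2}{r_0^2}\le n^{-2\gamma},\qquad \frac{n^3\eta^8}{r_0^4}\le n^{-8\gamma}.
\end{equation}

A \emph{color} is a sequence $k\in\mathcal K=\{2,\dots,2b\}^h$, so $|\mathcal K|\le2^hd$. A \emph{node} is a sequence of length less than $h$ over the same alphabet. Colors are the leaves of a tree, and $k_{<l}=(k_1,\dots,k_{l-1})$, $1\le l\le h$, are the nodes above $k$. Each vertex $u$ draws an \emph{offset} $x_u(\nu)\in\{1,\dots,b\}$ at every node $\nu$ and a sign $s_u(k)\in\{-1,1\}$ at every color. All draws are independent and uniform.

The color of the entry $(i,t)$ is found by descending the tree according to
\begin{equation}\label{color}
k_l=x_i(k_{<l})+x_t(k_{<l}),\qquad l=1,\dots,h .
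\end{equation}
Define the integer costs
\[
c_u(k)=\sum_{l=1}^h\beta^{h-l}\big(k_l-2x_u(k_{<l})\big)^2 .
\]

\begin{lem}\label{dominant}
The color of $(i,t)$ is the unique minimizer of $c_i(k)+c_t(k)$. The minimum is at most $\beta^h$.
\end{lem}

\begin{proof}
Write $x=x_i(k_{<l})$ and $y=x_t(k_{<l})$. Level $l$ contributes
\[
2\beta^{h-l}\big[(k_l-x-y)^2+(x-y)^2\big].
\]
Along the path \eqref{color} the first square vanishes. The levels after $l$ therefore contribute at most $2b^2\beta^{h-l}/(\beta-1)\le\beta^{h-l}$. Taking $l=0$ bounds the total. A path that first deviates at level $l$ pays at least $2\beta^{h-l}$ more there, and it saves at most $\beta^{h-l}$ afterwards.
\end{proof}

Consider the matrix with entries
\begin{equation}\label{base}
\sum_{k\in\mathcal K}s_i(k)s_t(k)\,\Lambda^{\beta^h-c_i(k)-c_t(k)} .
\end{equation}
Its rank is at most $|\mathcal K|$. By Lemma~\ref{dominant}, the term of the entry's color exceeds every other term in absolute value by a factor of at least $\Lambda$. Let $G$ be the entrywise product of $m$ independent copies of \eqref{base}. Then
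\begin{equation}\label{G}
G_e=M_e\Lambda^{F_e}(1+\vartheta_e),\qquad F_e\in\{0,\dots,K\},\qquad |\vartheta_e|\le\frac{2m|\mathcal K|}{\Lambda}\le n^{1-5D}.
\end{equation}
Here $F_e$ depends only on the offsets. The sign $M_e$ is the product over the copies of $s_i(k)s_t(k)$, where $k$ is the color of $e$ in that copy.

We next define the mask. Fix $w_1,\dots,w_n\in\{0,1\}^\rho$ with two properties:
\begin{enumerate}
\item[(i)] every nonempty sum modulo $2$ of at most $D$ of them has more than $D$ nonzero coordinates;
\item[(ii)] the vectors $\tilde w_t=(1,2w_t-\mathbf 1)$ satisfy $\sum_t\tilde w_t\tilde w_t'\succeq(n/2)I$.
\end{enumerate}
Independent uniform vectors have both properties with probability tending to one. Indeed, (i) fails with probability at most $Dn^De^{-\rho/8}$ by Hoeffding's inequality. For (ii), the expected squared Frobenius norm of $n^{-1}\sum_t\tilde w_t\tilde w_t'-I$ is at most $(\rho+1)^2/n$.

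Draw $a_1,\dots,a_n$ uniformly from $[0,1)^\rho$, independently of each other and of everything else. Set
\[
R_{it}=\rho+1+a_i'w_t\in[\rho+1,2\rho+1),\qquad L_0=G\circ R .
\]
Thus $\sign(L_{0,e})=M_e$. We call the offsets, the signs and the $a_i$ the \emph{latent variables}.

\begin{lem}\label{incoherent}
$L_0$ satisfies Assumption~\ref{a2} with probability at least $1-2n\exp(-n^{1/4}/4)$.
\end{lem}

The proof is in the Appendix. The next lemma gives the purpose of the mask. Let $\phi_e$ be the fractional part of $R_e$.

\begin{lem}\label{mask}
Let $S_1\ne\emptyset$ and $S_2$ be sets of at most $D$ entries. For $e\in S_1$, let $g_e$ be a bounded measurable function on $[0,1)$ with integral zero. Then
\[
\E\Big[\prod_{e\in S_1}g_e(\phi_e)\prod_{e\in S_2}R_e\Big]=0 .
\]
\end{lem}

\begin{proof}
Each $\phi_e$ is uniform because $w_t\ne0$. The Fej\'er means of $g_e$ converge boundedly almost everywhere and have no constant term. So it suffices to take $g_e(\phi)=\exp(2\pi\sqrt{-1}\,j_e\phi)$ with nonzero integers $j_e$.

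The expectation factors over rows. Choose a row $i$ that meets $S_1$. Its factor is the integral of a polynomial of degree at most $D$ in $a_i$ against $\exp(2\pi\sqrt{-1}\,a_i'z)$, where $z=\sum_{t:(i,t)\in S_1}j_{it}w_t$. Divide these $j_{it}$ by their greatest common divisor and reduce modulo $2$. Property (i) then shows that the integer vector $z$ has more than $D$ nonzero coordinates. Each monomial omits one of them, and integration in that coordinate gives zero.
\end{proof}

\section{The Error Distribution}\label{sec3}

We now specify the law of $Y_e$ given the latent variables. Let
\[
I_j=\big[\tfrac12\rho\Lambda^j,\ \tfrac92\rho\Lambda^j\big]\quad(0\le j\le K),\qquad B=5\rho\Lambda^K,\qquad \Delta=\pt B-\pt{-B}.
\]
The intervals are disjoint and lie below $B$. By \eqref{G}, $|G_e|\cdot[\rho,3\rho]\subset I_{F_e}$. Let $Q$ be the symmetric probability measure with density $2\delta\Lambda^{-j}$ on $\pm I_j$ and mass $(1-\eta)/2$ at each of $\pm B$. Each of the $2(K+1)$ intervals has mass $8\rho\delta$, so the total mass is one. Note that $Q$ is not random.

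Define a scalar $\theta_e$ and a signed measure $\mathcal C_e$ by
\begin{align}
\theta_e&=M_e\,Q\big((0,|L_{0,e}|)\big)=M_e\,\delta\big(8\rho F_e-\rho+2(1+\vartheta_e)R_e\big),\label{theta}\\
\mathcal C_e&=\delta\Big(\sum_{j=\rho}^{3\rho-1}\pt{G_e(j+\phi_e)}-\int_\rho^{3\rho}\pt{G_ey}\,dy\Big)-\delta M_e\big(\phi_e-\tfrac12\big)\Delta .\label{comb}
\end{align}
The measure $\mathcal C_e$ replaces a piece of uniform density by equally spaced atoms. One atom is at $L_{0,e}$, and the others are decoys. Given the latent variables, draw the $Y_e$ independently from
\begin{equation}\label{law}
P_e=Q+\theta_e\Delta+\mathcal C_e ,
\end{equation}
and put $Z_0=Y-L_0$.

\begin{lem}\label{channel}
For every value of the latent variables, the following hold.

a) $P_e$ is a probability measure with mass at least $1/4$ at each of $\pm B$.

b) $Z_{0,e}$ satisfies \eqref{signs}, and its law restricted to $[-1/4,1/4]$ is symmetric.

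c) For fixed offsets and signs, $\theta_e$ is affine in $R_e$, and $\mathcal C_e$ is a function of $\phi_e$ whose integral over $[0,1)$ is zero.

d) $|\theta_e|\le\eta/2$ and $|\theta_e/\eta-M_e\tau_e|\le n^{1-5D}$, where $\tau_e\in[0,1]$ does not depend on the signs.
\end{lem}

\begin{proof}
Part c) is immediate from \eqref{theta} and \eqref{comb}. For d), use $Q((0,B))=\eta/2$ and take $\tau_e=\delta(8\rho F_e-\rho+2R_e)/\eta$.

For a), both $\Delta$ and $\mathcal C_e$ have total mass zero. The density removed in \eqref{comb} is $\delta/|G_e|\le2\delta\Lambda^{-F_e}$. The masses at $\pm B$ are at least $(1-\eta)/2-\eta/2-\delta/2\ge1/4$.

For b), we may assume $M_e=1$ by reflection. The atom with $j=\lfloor R_e\rfloor$ gives $P_e(\{L_{0,e}\})=\delta$. For each term of \eqref{law}, compute the mass above $L_{0,e}$ minus the mass below it. The measure $Q$ contributes $-2\theta_e$, and $\theta_e\Delta$ contributes $2\theta_e$. The first term of \eqref{comb} contributes
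\[
\delta\big[(4\rho-1-2\lfloor R_e\rfloor)-(4\rho-2R_e)\big]=\delta(2\phi_e-1),
\]
which the last term cancels. This proves \eqref{signs}. Finally, $|G_e|\ge1/2$ and $\rho+1\le R_e\le3\rho-1$. Within distance $1/4$ of $L_{0,e}$, the measure $P_e$ therefore consists of one atom and a constant density.
\end{proof}

\section{Dual Certificate}\label{sec4}

Fix a target entry $o$. We construct a random variable $W$ that has the same inner product as $M_o$ with every low-degree statistic. If $W$ is small in $L^2$, it certifies that all these statistics fail.

For a set $\alpha$ of entries, write $\theta^\alpha=\prod_{e\in\alpha}\theta_e$. Let $\kappa_\alpha$ be the joint cumulant of $M_o$ and $(\theta_e)_{e\in\alpha}$. Grouping the moment--cumulant formula by the block that contains $M_o$ gives
\begin{equation}\label{recursion}
\E[M_o\theta^{S}]=\sum_{\alpha\subset S}\kappa_\alpha\,\E\,\theta^{S\setminus\alpha}.
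\end{equation}

\begin{lem}\label{dual}
If $f$ has coordinate degree at most $D$, then
\[
\big(\E[f(Y)M_o]\big)^2\le\E[f(Y)^2]\sum_{|\alpha|\le D}8^{|\alpha|}\kappa_\alpha^2 .
\]
\end{lem}

\begin{proof}
Let the $\xi_e$ be independent of each other and of the latent variables, with values $-1,0,1$ having probabilities $\frac14,\frac12,\frac14$. By Lemma~\ref{channel}a) we may generate $Y_e$ as follows. If $\xi_e\ne0$, set $Y_e=\xi_eB$. Otherwise draw it from $2P_e-\frac12(\pt B+\pt{-B})$. For every bounded $g$,
\[
\E[4\xi_e\,g(Y_e)\mid\text{latent variables}]=\Delta(g).
\]
Define
\[
W=\sum_{|\alpha|\le D}\kappa_\alpha\prod_{e\in\alpha}4\xi_e .
\]
The products are orthogonal, so $\E W^2=\sum_{|\alpha|\le D}8^{|\alpha|}\kappa_\alpha^2$. By the Cauchy--Schwarz inequality, it remains to show $\E[fW]=\E[fM_o]$. By linearity and density in $L^2$, we may take $f=\prod_{e\in S}g_e(Y_e)$ with $|S|\le D$ and bounded $g_e$.

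Condition on the latent variables and expand using \eqref{law}. Every term with a factor $\mathcal C_e(g_e)$ vanishes when we average over the $a_i$, by Lemmas~\ref{mask} and~\ref{channel}c). Hence
\[
\E[fM_o]=\sum_{S'\subset S}\ \prod_{e\in S\setminus S'}Q(g_e)\prod_{e\in S'}\Delta(g_e)\ \E[M_o\theta^{S'}].
\]
In $\E[fW]$, a term with $\alpha\not\subset S$ contains an independent centered factor and is zero. The same cancellation of the $\mathcal C_e$ gives
\begin{align*}
\E[fW]&=\sum_{\alpha\subset S}\kappa_\alpha\prod_{e\in\alpha}\Delta(g_e)\ \E\prod_{e\in S\setminus\alpha}\big(Q(g_e)+\theta_e\Delta(g_e)\big)\\
&=\sum_{S'\subset S}\ \prod_{e\in S\setminus S'}Q(g_e)\prod_{e\in S'}\Delta(g_e)\sum_{\alpha\subset S'}\kappa_\alpha\,\E\,\theta^{S'\setminus\alpha}.
\end{align*}
The two expressions agree by \eqref{recursion}.
\end{proof}

\section{Cumulant Bound}\label{sec5}

Let $A$ be a multiset of edges, colored by one copy of the tree device. Let $p(A)$ be the probability that every vertex has even degree in every color, with $p(\emptyset)=1$. The function $p$ is multiplicative over connected components. It is unchanged when two copies of the same edge are deleted.

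Given the offsets, the expectation of $\prod_{e\in A}M_e$ is one if the evenness condition holds in all $m$ copies, and zero otherwise. The moments of $M$ are therefore equal to $p(A)^m$.

\begin{lem}\label{cycles}
Let $A$ be a connected simple bipartite graph with $v$ vertices and $q$ edges, where $1\le q\le D+1$. Then
\[
\eta^{q}\,p(A)^m\le n^{-(v-1)/2-\gamma q/2}.
\]
\end{lem}

\begin{proof}
Define the \emph{signature} of a row $i$ and of a column $t$ at the color $k$ by
\[
\sigma_i(k)=\big(x_i(k_{<l})\big)_{l\le h},\qquad \sigma_t(k)=\big(k_l-x_t(k_{<l})\big)_{l\le h}.
\]
The edge $(i,t)$ has color $k$ exactly when $\sigma_i(k)=\sigma_t(k)$. Thus all vertices of a cycle of color $k$ have the same signature at $k$. For a fixed color, a signature takes any given value with probability at most $1/d$.

\emph{Step 1: two vertices agree at few colors.} Call a pair of distinct vertices \emph{good} if their signatures agree at no more than $2b\rho^{h-1}$ colors. A row and a column agree at exactly one color, so they form a good pair. Two vertices on the same side agree at $k$ only if their offsets agree at all $h$ nodes above $k$.

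For a node of length at most $h-2$, the number of its children at which the two offsets agree is binomial with parameters $2b-1$ and $1/b$. It exceeds $\rho$ with probability at most $2^\rho/\rho!\le e^{-\rho}$. If it never exceeds $\rho$, the pair is good. There are at most $n$ nodes and at most $n$ pairs of vertices in $A$. So all these pairs are good except with probability
\begin{equation}\label{bad}
n^2e^{-\rho}\le n^{2-100D}\le d^{-(v-1)}.
\end{equation}

\emph{Step 2: exposing cycles.} We may assume $p(A)>0$. If every color has even degrees, then $A$ splits into edge-disjoint monochromatic cycles. Since $A$ is connected, they can be ordered so that each cycle after the first meets an earlier one. There are at most $q^q$ ordered decompositions of $A$ into cycles.

Fix one. Expose the offsets of one vertex of the first cycle, and then expose the cycles in order. Suppose that the current cycle has $a$ unexposed vertices.
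\begin{itemize}
\item If it has exactly one exposed vertex, then $a\ge3$. Its conditional probability of being monochromatic is at most $|\mathcal K|d^{-a}\le2^hd^{1-a}$.
\item Otherwise, fix two exposed vertices on it. If they form a good pair, at most $2b\rho^{h-1}$ colors are possible. The conditional probability that the pair is good and the cycle is monochromatic is at most $2b\rho^{h-1}d^{-a}$.
\end{itemize}
The numbers $a$ sum to $v-1$, and each cycle has at least $a+1$ edges. So the number $j$ of cycles of the first kind satisfies
\begin{equation}\label{j}
3j\le v-1,\qquad v-1+j\le q .
\end{equation}
Take the largest $j$ over all ordered decompositions. Using \eqref{bad}, $2q\le\rho$ and $b=(2\rho)^h$, we obtain
\[
p(A)\le2q^q\,(2^h\rho^{h-1}b)^q\,d^{-(v-1-j)}\le b^{2q}d^{-(v-1-j)} .
\]

\emph{Step 3: collecting powers.} Since $d^m=r_0$,
\[
n^{v-1}\eta^{2q}p(A)^{2m}\le b^{4mq}\Big(\frac{n\eta^2}{r_0^2}\Big)^{v-1-3j}\Big(\frac{n^3\eta^8}{r_0^4}\Big)^{j}\big(\eta^2\big)^{q-(v-1)-j}.
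\]
The three exponents are nonnegative by \eqref{j}. By \eqref{three}, the last three factors have product at most $n^{-2\gamma q}$. Finally, $b^{4m}=r_0^{4/h}\le n^\gamma$.
\end{proof}

\begin{lem}\label{cumulants}
$\displaystyle\sum_{|\alpha|\le D}8^{|\alpha|}\kappa_\alpha^2\le n^{-\gamma}$.
\end{lem}

\begin{proof}
We have $\kappa_\emptyset=\E M_o=0$. For $\alpha\ne\emptyset$, let $\bar\alpha$ be the multigraph obtained by adding a copy of $o$ to $\alpha$. Let it have $v$ vertices and $q=|\alpha|+1$ edges. Attach the variable $M_o$ to the added edge and $\theta_e/\eta$ to each $e\in\alpha$. Each variable depends only on the latent variables at the endpoints of its edge. Hence $\kappa_\alpha=0$ unless $\bar\alpha$ is connected, which we now assume.

By Lemma~\ref{channel}d), these variables are bounded by one. Their joint moment over a set $A$ of edges of $\bar\alpha$ is at most $p(A)^m+|A|n^{1-5D}$ in absolute value. The cumulant is a sum, over partitions of the edges, of products of such moments. The absolute values of its coefficients sum to at most $q^q$. Therefore
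\begin{equation}\label{partition}
|\kappa_\alpha|\le q^q\Big(\max_{\Pi}\ \eta^{q-1}\prod_{A\in\Pi}p(A)^m+qn^{1-5D}\Big),
\end{equation}
where $\Pi$ ranges over these partitions.

Fix $\Pi$, and suppose first that no block contains two copies of $o$. Split the blocks into connected components, with $v_1,v_2,\dots$ vertices. Since $\bar\alpha$ is connected, $\sum_l(v_l-1)\ge v-1$. Lemma~\ref{cycles} and $\eta\ge n^{-1/2}$ give
\[
\eta^{q-1}\prod_{A\in\Pi}p(A)^m\le\eta^{-1}n^{-(v-1)/2-\gamma q/2}\le n^{-(v-2)/2-\gamma q/2}.
\]
If a block contains two copies of $o$, delete both before splitting. The components now have $q-2$ edges in total and satisfy $\sum_l(v_l-1)\ge v-2$. The left side is then at most $\eta\,n^{-(v-2)/2-\gamma(q-2)/2}$. Since $\eta\le n^{-\gamma}$, the same final bound holds.

This bound is at least $n^{-2D}$, because $v\le q+1$ and $q\le 2D$. So it also dominates the last term in \eqref{partition}, and
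\[
|\kappa_\alpha|\le2q^q\,n^{-(v-2)/2-\gamma q/2}.
\]
For given $v$ and $q$ there are at most $(2n)^{v-2}v^{2q}\le n^{v-2}2^q(2q)^{2q}$ sets $\alpha$, and $v$ takes at most $q$ values. Thus
\[
\sum_{|\alpha|\le D}8^{|\alpha|}\kappa_\alpha^2\le\sum_{q=2}^{D+1}\big(256\,q^4n^{-\gamma}\big)^q .
\]
By \eqref{small}, $\rho^{h^2}\le d\le n^\gamma$, so $256q^4\le\rho^4\le n^{\gamma/4}$. The sum is at most $\sum_{q\ge2}n^{-3\gamma q/4}\le n^{-\gamma}$.
\end{proof}

\begin{rem}
The two terms of $r_*$ come from Step 3 of Lemma~\ref{cycles}. Each additional vertex on a long cycle contributes $n\eta^2/r_0^2$, which gives $\delta\sqrt n$. A four-cycle attached at one vertex contributes $n^3\eta^8/r_0^4$, which gives $\delta^2n^{3/4}$. Step 1 prevents cycles attached at two vertices from imposing a third condition.
\end{rem}

\section{Main Results}\label{sec6}

\begin{thm}\label{main}
For every $\varepsilon\in(0,1/2]$ there are $c,C>0$ such that the following holds for all large $n$. Suppose that
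\[
n^{-1/2}\le\delta\le n^{-\varepsilon},\qquad r\ge n^{\varepsilon}\big(\delta\sqrt n\lor\delta^2n^{3/4}\big),\qquad 1\le D\le n^c .
\]
Then there is a probability distribution on instances of \eqref{model}, each consisting of a matrix $L_0$ and a law for $Z_0$, with these properties.

a) Every instance satisfies Assumption~\ref{a1}, and $1\le|L_{0,it}|\le\exp\{(D\log n)^C\}$ for all $i,t$. Assumption~\ref{a2} holds with probability at least $1-2n\exp(-n^{1/4}/4)$.

b) For every entry $(i,t)$ and every $f$ of coordinate degree at most $D$,
\[
\big|\E[f(Y)\sign(L_{0,it})]\big|\le n^{-\varepsilon/20}\big(\E f(Y)^2\big)^{1/2},
\]
where the expectation is over the instance and the errors. Consequently,
\[
\E\big(f(Y)-\sign(L_{0,it})\big)^2\ge1-n^{-\varepsilon/10}.
\]

c) Add to each error an independent variable with the triangular density on $[-\delta,\delta]$. In every instance the new errors are independent, have median zero, and have continuous densities that are at least $1/2$ on $[-\delta/2,\delta/2]$. Part b) continues to hold.
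\end{thm}

\begin{proof}
Use the construction of Sections~\ref{sec2} and~\ref{sec3}, with one instance for each value of the latent variables. Part a) follows from Lemmas~\ref{incoherent} and~\ref{channel}b) and from $\rho/2\le|L_{0,it}|\le B$. The first inequality in b) follows from Lemmas~\ref{dual} and~\ref{cumulants}. The second follows by expanding the square and minimizing over $\E f^2$.

For c), adding a variable supported on $[-\delta,\delta]$ can change the sign only of errors in $[-1/4,1/4]$. Their law is symmetric there by Lemma~\ref{channel}b), so the median remains zero. Convolution with the triangular density gives a continuous density. The atom at zero alone contributes $1-|z|/\delta$ to it at each $|z|\le\delta$. Finally, averaging a statistic over the added variables preserves its inner product with $\sign(L_{0,it})$. It increases neither its coordinate degree nor its $L^2$ norm.
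\end{proof}

The constant estimator $f=0$ has risk one, so b) is asymptotically the largest possible lower bound. The next proposition gives the two benchmarks. Part a) is known. Part b) is a standard counting argument, related to the regression depth of Rousseeuw and Hubert (1999). Its proof is in the Appendix.

\begin{prop}\label{upper}
There are absolute constants $c,C>0$ such that, for $r\ge1$, the following hold.

a) (Chen et al., 2013, Theorem 2.) Under Assumptions~\ref{a1} and~\ref{a2}, suppose that $r\le c\delta\sqrt n/\log^3n$. Then $L_0$ is the unique solution of \eqref{pcp} with $\lambda=1/(32\sqrt n)$, with probability at least $1-Cn^{-10}$.

b) Suppose that $\operatorname{rank}(L_0)\le r$ and that the errors are independent. Suppose also that $P(Z_{0,it}>\zeta)$ and $P(Z_{0,it}<-\zeta)$ are at most $(1-\delta)/2$ for some $\zeta\ge0$. There is an estimator $\tilde L$, using $r$, $\delta$ and $\zeta$, such that with probability at least $1-e^{-n}$,
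\[
\frac1{n^2}\,\#\big\{(i,t):|\tilde L_{it}-L_{0,it}|>2\zeta\big\}\le C\sqrt{\frac{r\log n}{\delta^2n}} .
\]
\end{prop}

\begin{cor}\label{phase}
Fix $\varepsilon\in(0,1/4]$, let $n^{-1/2}\le\delta\le n^{-1/4}$, and let $n\to\infty$.

a) If $1\le r\le n^{-\varepsilon}\delta\sqrt n$, then on every instance satisfying Assumptions~\ref{a1} and~\ref{a2}, PCP recovers $L_0$ exactly with probability tending to one.

b) If $n^{\varepsilon}\delta\sqrt n\le r\le n^{-\varepsilon}\delta^2n$, then under the distribution of Theorem~\ref{main} with $D=\lfloor n^{c(\varepsilon)}\rfloor$, every statistic of coordinate degree at most $D$ has vanishing correlation with the sign of each entry. Yet $\tilde L$ recovers a fraction $1-o(1)$ of the entries exactly, with probability tending to one.
\end{cor}

\begin{proof}
Here $\delta^2n^{3/4}\le\delta\sqrt n$. Apply Theorem~\ref{main} and Proposition~\ref{upper} with $\zeta=0$.
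\end{proof}

\begin{rem}
Throughout \eqref{regime}, the ratio $\delta^2n/r_*$ is the smaller of $\delta\sqrt n$ and $n^{1/4}$. So a polynomial gap between exhaustive search and low-degree estimation remains when $\delta$ is an arbitrarily small negative power of $n$. The gap also holds for the continuous errors in Theorem~\ref{main}c). For them Proposition~\ref{upper}b) applies with $\zeta=\delta$, and it recovers almost all signs because $|L_{0,it}|\ge1$.
\end{rem}

\begin{rem}
The hardness does not come from high coherence. The proof of Lemma~\ref{incoherent} shows that, with high probability, $L_0$ has rank at least $r_0$ and coherence $n^{o(1)}$. Its entries are large, but their logarithms are polylogarithmic in $n$ whenever $D$ is. Neither part of Proposition~\ref{upper} depends on the size of the entries.
\end{rem}

\section{Conclusion}\label{sec7}

For clean fractions between $n^{-1/2}$ and $n^{-1/4}$, the trade-off $r\approx\delta\sqrt n$ achieved by PCP is matched by a low-degree lower bound, up to a factor $n^\varepsilon$. Beyond it, low-degree estimators can fail on every entry, although the data determine almost all entries up to a quadratically larger rank.

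For $n^{-1/4}<\delta\le n^{-\varepsilon}$, the range between $\delta\sqrt n$ and $\delta^2n^{3/4}$ is unresolved. Constant $\delta$ would need a different construction, because our decoys use probability at least $\delta$ at each of a growing number of scales. It is also open whether the barrier follows by reduction from a standard hardness assumption.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{incoherent}}

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $\Psi_u\in\mathbb R^N$ be independent, with $\|\Psi_u\|^2\le J$ and $\sum_u\E\Psi_u\Psi_u'\succeq\mu I$. Then $\sum_u\Psi_u\Psi_u'\succeq(\mu/2)I$ except with probability $N\exp(-\mu/(8J))$.

Consider one copy of the tree device. The smallest possible value of $c_u(k)$ is
\[
c_*(k)=\sum_l\beta^{h-l}\,\mathbf 1(k_l\text{ is odd}).
\]
It is attained exactly when $|k_l-2x_u(k_{<l})|\le1$ for all $l$. For fixed $k$, this has probability at least $1/d$. For fixed offsets, it holds for at most $3^h$ colors. Define $\psi_u\in\mathbb R^{\mathcal K}$ by
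\[
\psi_u(k)=s_u(k)\Lambda^{c_*(k)-c_u(k)} .
\]
Then $\|\psi_u\|^2\le3^h+|\mathcal K|\Lambda^{-2}\le4^h$. The independent signs make $\E\psi_u\psi_u'$ diagonal, with diagonal entries at least $1/d$.

Let $\Psi_u$ be the tensor product of the $m$ copies of $\psi_u$ and one further vector. That vector is $(1,\sqrt{12}(a_i-\frac12\mathbf 1))$ for a row $i$, and $\tilde w_t$ for a column $t$. The dimension is $N=|\mathcal K|^m(\rho+1)$, and $\|\Psi_u\|^2\le J\equiv4^{hm+1}\rho$. On each side, $\sum_u\E\Psi_u\Psi_u'\succeq(n/(2r_0))I$. For the columns this uses property (ii).

Since $b\to\infty$, we have $4^{hm}=r_0^{\log4/\log b}=n^{o(1)}$. Together with \eqref{small}, this gives
\[
N\le4Jr_0\le n^{7\gamma}r_*\le\min\{r,n^{3/4}\}.
\]
So, except with probability $2n\exp(-n^{1/4}/4)$, both sums $\sum_u\Psi_u\Psi_u'$ are at least $(n/(4r_0))I$.

Let $\Psi_{\rm row}$ and $\Psi_{\rm col}$ be the $n\times N$ matrices with rows $\Psi_i'$ and $\Psi_t'$. On the event above, the orthogonal projections onto their column spaces have diagonal entries at most $4Jr_0/n\le r/n$. By \eqref{base} and the definition of $R$, we have $L_0=\Psi_{\rm row}\Gamma\Psi_{\rm col}'$ for a fixed invertible matrix $\Gamma$. These two spaces are therefore the column and row spaces of $L_0$, which proves Assumption~\ref{a2}. The rank is $N\ge r_0\rho$, and the coherence is at most $4Jr_0/N\le4^{hm+2}=n^{o(1)}$. \qed

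\subsection*{Proof of Proposition \ref{upper}}

For full observation and random error signs, Theorem 2 of Chen et al.\ (2013) gives the conclusion of a) under the condition $\delta^2\ge C\bar r\log^6n/n$. Here $\bar r$ must be such that the rows of $U$ and $V$ have squared norm at most $\bar r/n$ and $\|UV'\|_\infty\le\sqrt{\bar r}/n$. Under Assumption~\ref{a2} we can take $\bar r=r^2$.

For b), let $\mathcal A$ be the family of sets $\{e:H_e>0\}$ with $\operatorname{rank}(H)\le2r+1$. The entries of such an $H$ are $n^2$ quadratic polynomials in at most $2n(2r+1)$ variables. Warren's (1968) bound on the number of sign patterns gives $\log|\mathcal A|\le Crn\log n$.

Put $\omega=C'n\sqrt{rn\log n}$. Call a matrix $L$ of rank at most $r$ \emph{acceptable} if, for every $A\in\mathcal A$, both
\[
\#\{e\in A:Y_e-L_e>\zeta\}\qquad\text{and}\qquad\#\{e\in A:Y_e-L_e<-\zeta\}
\]
are at most $(1-\delta)|A|/2+\omega$. For large $C'$, Hoeffding's inequality and a union bound show that $L_0$ is acceptable with probability at least $1-e^{-n}$. Let $\tilde L$ be any acceptable matrix, or zero if there is none.

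Suppose that $L_0$ is acceptable. The set $A=\{e:L_{0,e}-\tilde L_e>2\zeta\}$ belongs to $\mathcal A$. Each of its entries satisfies $Y_e-L_{0,e}<-\zeta$ or $Y_e-\tilde L_e>\zeta$. Hence $|A|\le(1-\delta)|A|+2\omega$, that is, $|A|\le2\omega/\delta$. Exchanging $L_0$ and $\tilde L$ completes the proof. \qed

\end{document}
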